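# Asymptotically Sharp Limits on Stepsize Mismatch in Deviation-Tracking Resource Allocation over Stochastic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The deviation-tracking algorithm of Ding, Zhu, Chen and Guan allocates resources over randomly failing links. Each agent has one stepsize for the tracked deviation and one for gradient differences. We determine how far the gradient stepsizes can differ when all stepsizes are scaled by a sufficiently small common factor. Let the costs be smooth and strongly convex with condition number $\kappa$, let the deviation stepsize be common, and let $B$ be the ratio of the largest to the smallest gradient stepsize. If $(\sqrt\kappa-1)(\sqrt B-1)<4$, the algorithm converges linearly in mean square on every symmetric i.i.d. network that is connected in mean, even under exponentially decaying disturbances. With two or more resources and $\kappa\ge25$, a four-agent example with $\sqrt B=1+4/(\sqrt\kappa-3)$ diverges for every sufficiently small factor. The ratio tolerated uniformly over networks is therefore $1+8/\sqrt\kappa+O(1/\kappa)$. For one resource and quadratic costs, we prove that it is $1+(\pi+o(1))\sqrt{2/\ln\kappa}$ as $\kappa\to\infty$.

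## I. Introduction

In distributed resource allocation, agents minimize their total cost subject to a balance between supply and demand, using only messages from neighbors. Economic dispatch is the standard example. When links fail at random, even agreeing on a stepsize takes effort, so it matters how much agreement an algorithm needs.

The weighted gradient method [2] equalizes marginal costs and conserves the total allocation. It therefore cannot repair a loss of feasibility. Cherukuri and Cortés [3] add feedback from a distributed estimate of the imbalance in continuous time. Ding, Zhu, Chen and Guan [1] propose a discrete-time method of this kind, the deviation-tracking algorithm (DTA), for stochastic networks with disturbances. Their Theorem 5 asserts convergence with uncoordinated stepsizes, and they conclude that agents need no prior agreement on stepsizes. Their analysis treats one resource and regards several resources as a routine extension.

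Results on consensus optimization suggest that small stepsizes should suffice. Early analyses of gradient tracking restricted the heterogeneity of the stepsizes [4], [5]. Later work obtained convergence from a bound on the largest stepsize alone [6]. We show that no such improvement exists for DTA. With unequal stepsizes, the gradient step changes the total allocation. This couples the two feedback loops, and scaling all stepsizes down does not weaken the coupling.

For one resource and quadratic costs, the question concerns a diagonally scaled Laplacian plus a positive rank-one matrix. Bierkens and Ran [7] give sufficient conditions for stability of such matrices, including one that depends on the spectral gap. They also give an unstable nonsymmetric example, and further ones appear in [8]. These works do not determine a network-independent tolerance, and we know of no earlier work that does.

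Our contributions are the following.

1. We prove that $(\sqrt\kappa-1)(\sqrt B-1)<4$ ensures disturbance-resilient linear convergence for small stepsizes. This holds for smooth strongly convex costs and any number of resources, and it extends to unequal deviation stepsizes (Theorem 1).
2. We construct a divergent example with four agents and two resources. It shows that the tolerated ratio with two or more resources is $1+8/\sqrt\kappa+O(1/\kappa)$ (Theorem 2 and Corollary 1).
3. For one resource and quadratic costs, we prove that the tolerated ratio is $1+(\pi+o(1))\sqrt{2/\ln\kappa}$ (Theorems 3 and 4). The examples contradict [1, Theorem 5] as printed.

The tolerated ratio is a worst case over networks and over the relative size of the two kinds of stepsize. How small the stepsizes must be may depend on the instance.

*Notation:* $|\cdot|$ is the Euclidean norm, $\|v\|_E=(\mathbb E|v|^2)^{1/2}$, $J=\mathbf 1\mathbf 1^T/n$ and $\mathrm i=\sqrt{-1}$. Local vectors in $\mathbb R^u$ are stacked in $\mathbb R^{nu}$, where an $n\times n$ matrix acts through its Kronecker product with $I_u$. The letters $c$ and $C$ denote positive constants that may change between lines.

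## II. Problem Formulation

A group of $n\ge2$ agents shares $u$ resources and solves

$$\min_{x\in\mathbb R^{nu}}\ \sum_{i=1}^n f_i(x_i)\quad\text{s.t.}\quad\sum_{i=1}^n x_i=\sum_{i=1}^n d_i .$$

We use the model of [1], with its independence requirement made explicit.

**Assumption 1.** Each $f_i$ is $\eta_i$-strongly convex, with $\eta_i>0$, and has a $\varphi_i$-Lipschitz gradient.

**Assumption 2.** The weight matrices $W(k)$ are i.i.d., nonnegative, symmetric and doubly stochastic, with positive diagonal. The mean Laplacian $L=I-\mathbb EW(k)$ has a connected graph.

**Assumption 3.** The disturbances satisfy $\|\zeta(k)\|_E\le m_\zeta q_\zeta^k$ for some $m_\zeta$ and $q_\zeta\in(0,1)$. Each $W(k)$ is independent of $\{W(j),\zeta(j):j<k\}$.

The optimum $x^*$ is unique, and the gradients $\nabla f_i(x_i^*)$ are all equal. Fix positive numbers $\alpha_i,\beta_i$, with diagonal matrices $D_\alpha,D_\beta$, and a scale $t>0$. Starting from a deterministic $x(0)$ and $y(0)=x(0)-d$, DTA runs

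$$\begin{aligned}
x(k+1)&=x(k)+\zeta(k)-tD_\alpha y(k)-tD_\beta(I-W(k))\nabla f(x(k)),\\
y(k+1)&=W(k)y(k)+x(k+1)-x(k).
\end{aligned}\tag{1}$$

An *instance* consists of the costs, the demands, the law of $W(k)$ and the numbers $\alpha_i,\beta_i$. Set

$$\kappa=\frac{\max_i\varphi_i}{\min_i\eta_i},\qquad R=\frac{\max_i\alpha_i\varphi_i}{\min_i\alpha_i\eta_i},\qquad B=\frac{\max_i\beta_i}{\min_i\beta_i}.$$

When the $\alpha_i$ are equal, $R=\kappa$.

**Definition 1.** An instance is *stable* if, for all sufficiently small $t$, both $\|x(k)-x^*\|_E$ and $\|y(k)\|_E$ converge linearly to zero for every $x(0)$ and every disturbance satisfying Assumption 3. It is *unstable* if, for all sufficiently small $t$ and with $\zeta=0$,

$$\limsup_{k\to\infty}|\mathbb Ex(k)-x^*|^{1/k}>1$$

for every $x(0)$ outside a proper affine subspace, which may depend on $t$.

**Definition 2.** The *tolerance* $B_u(\kappa)$ is the supremum of all $b$ such that every instance with $u$ resources, equal $\alpha_i$, condition number at most $\kappa$ and $B\le b$ is stable. Restricting to quadratic costs defines $B_u^{\rm q}(\kappa)\ge B_u(\kappa)$.

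## III. Averaged Dynamics

Write $e=x-x^*$ and $g(e)=\nabla f(x^*+e)-\nabla f(x^*)$. For small $t$, the behavior of (1) is governed by the vector field

$$F(e)=-D_\alpha Je-D_\beta Lg(e).$$

**Lemma 1.** Suppose Assumptions 1 and 2 hold. Let $\Lambda$ be a Lipschitz function with $\Lambda(0)=0$. Suppose that, for some $c,\tau_0>0$,

$$\Lambda(e)\ge c|e|,\qquad\Lambda(e+\tau F(e))\le(1-c\tau)\Lambda(e)$$

for all $e$ and all $0<\tau\le\tau_0$. Then the instance is stable.

For quadratic costs with Hessians $H_i$, we have $F(e)=-Ae$, where

$$A=D_\alpha J+D_\beta LH,\qquad H=\operatorname{diag}(H_1,\dots,H_n).\tag{2}$$

**Lemma 2.** Under Assumptions 1 and 2, a quadratic instance is stable if every eigenvalue of $A$ has positive real part. It is unstable if some eigenvalue has negative real part.

The proofs are in Appendices A and B. The first uses the classical method of averaging over time windows [9].

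*Remark 1.* In constructing examples, we may use any connected weighted Laplacian in (2). Let its weights be $w_{ij}$, and fix any $p\in(0,1]$. Let each link work independently with probability $p$ and carry weight $cw_{ij}/p$ when it works. Assumption 2 holds for small $c$. Replacing $\alpha_i$ by $c\alpha_i$ then gives the matrix $cA$. Thus the examples below exist for every failure probability less than one, including zero.

## IV. Convergence Analysis with Uncoordinated Stepsizes

In this section, both kinds of stepsize may differ between agents.

**Theorem 1.** Suppose Assumptions 1 and 2 hold. For any $u\ge1$, the instance is stable if

$$(\sqrt R-1)(\sqrt B-1)<4.\tag{3}$$

*Proof.* First we choose two multipliers. By (3), there is $\vartheta>0$ with $\sqrt R-1<2\vartheta$ and $\vartheta(\sqrt B-1)<2$. Hence there is $\gamma_0>0$ with

$$\max\{\sqrt R-\vartheta,\ \vartheta\sqrt B-1\}<\gamma_0<1+\vartheta.$$

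Put $a=\min_i\alpha_i\eta_i$, $\lambda=a\vartheta^2/\min_i\beta_i$ and $\gamma=a\gamma_0^2$. For $h\in[a,aR]$ and $l\in[a\vartheta^2,a\vartheta^2B]$, we obtain

$$(\sqrt h-\sqrt l)^2<\gamma<(\sqrt h+\sqrt l)^2 .$$

Equivalently, $|h+l-\gamma|<2\sqrt{hl}$. By compactness, uniformly over these $h$ and $l$,

$$hp^2+(h+l-\gamma)p\xi+l\xi^2\ge c(p^2+\xi^2)\qquad(p,\xi\in\mathbb R).\tag{4}$$

Next, consider

$$V(e)=\tfrac12g(e)^TLg(e)+\tfrac\lambda2|Je|^2.$$

Let $\sigma=\frac1n\sum_ie_i$, $q=Lg(e)$, $p_i=\beta_iq_i$ and $\xi_i=\alpha_i\sigma$. The $i$th block of $F=F(e)$ is $F_i=-(p_i+\xi_i)$.

There are symmetric matrices $H_i$, depending on $e$ and $\tau$, such that

$$g_i(e+\tau F)-g_i(e)=\tau H_iF_i,\qquad\eta_iI\preceq H_i\preceq\varphi_iI.$$

For $C^2$ costs, average the Hessian along the segment. For general costs, mollify and take a limit point. It follows that

$$V(e+\tau F)\le V(e)-\tau\Delta+C\tau^2|F|^2,\qquad\Delta=\sum_i(H_iq_i+\lambda\sigma)^T(p_i+\xi_i).$$

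Since $\sum_iq_i=0$, we may subtract $\gamma\sum_i\sigma^Tq_i$ from $\Delta$. This gives

$$\Delta=\sum_i\frac{p_i^T(\alpha_iH_i)(p_i+\xi_i)+\lambda\beta_i\,\xi_i^T(p_i+\xi_i)-\gamma\,\xi_i^Tp_i}{\alpha_i\beta_i}.$$

In an orthonormal eigenbasis of $\alpha_iH_i$, the $i$th numerator is a sum of forms (4) with $l=\lambda\beta_i$. Therefore $\Delta\ge c(|q|^2+|\sigma|^2)$.

The quantities $|Lg|^2$ and $g^TLg$ agree up to constant factors, so $\Delta\ge cV$ and $|F|^2\le CV$. Hence $V(e+\tau F)\le(1-c\tau)V(e)$ for small $\tau$, uniformly in $e$.

Finally, $\Lambda=\sqrt V$ is the Euclidean norm of a Lipschitz map that vanishes at zero. Moreover,

$$(\min_i\eta_i)|e|^2\le e^Tg=e^T(I-J)g+(Je)^Tg\le|e|\Big(|(I-J)g|+(\max_i\varphi_i)|Je|\Big).$$

Connectivity gives $|(I-J)g|^2\le Cg^TLg$, so $\Lambda(e)\ge c|e|$. Lemma 1 now applies. ∎

*Remark 2.* Condition (3) does not involve the number of agents, the network or the relative size of $\alpha$ and $\beta$. If the $\beta_i$ are equal, it allows arbitrary positive $\alpha_i$.

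## V. Divergence with Two Resources

We now show that (3) is asymptotically sharp. The example has two tightly coupled pairs of agents joined by a weak link. It uses the fact that an ill-conditioned positive definite matrix can turn a vector through almost a right angle; see [10] for such operator angles.

**Theorem 2.** Let $u\ge2$, and let $B>1$ and $\kappa\ge1$ satisfy

$$\Big(\sqrt\kappa+\frac1{\sqrt\kappa}\Big)^2>\frac{2(B+1)}{\sqrt B}\Big(\frac{\sqrt B+1}{\sqrt B-1}\Big)^2.\tag{5}$$

There are four quadratic costs with condition number $\kappa$ that have the following property. Take $\beta=(1,B,1,B)$, any common $\alpha>0$, and the path Laplacian with weights $1,\delta,1$. For all sufficiently small $\delta>0$, the matrix $A$ has a negative eigenvalue. The instance given by Remark 1 is therefore unstable.

*Proof.* It suffices to take $u=2$, since further coordinates can be added with Hessian equal to one.

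First we construct one pair. Let $\rho=B^{1/4}$, and define $\theta\in(0,\pi/2)$ by

$$\cos\theta=\frac{\rho+1/\rho}{\sqrt\kappa+1/\sqrt\kappa}.$$

Condition (5) says that twice the square of this fraction is less than $(\sqrt B-1)^2/(B+1)$. Thus $\theta$ exists, and

$$\cos2\theta<-\frac{2\sqrt B}{B+1}.\tag{6}$$

The matrix

$$G(r,\theta)=\begin{pmatrix}r\cos\theta&r\sin\theta\\ r\sin\theta&\dfrac{1+r^2\sin^2\theta}{r\cos\theta}\end{pmatrix}$$

has determinant $1$ and trace $(r+1/r)/\cos\theta$. Hence $G_1=G(1/\rho,\theta)$ and $G_2=G(\rho,-\theta)$ both have eigenvalues $\kappa^{\pm1/2}$. Put

$$P=(G_1+G_2)(G_1+G_2/B)^{-1},\qquad w=(G_1+G_2/B)(1,0)^T.$$

The first columns of $G_1$ and $G_2$ have lengths $1/\rho$ and $\rho$, and the angle between them is $2\theta$. By (6),

$$w^TPw=\frac2{\sqrt B}+\Big(1+\frac1B\Big)\cos2\theta<0.$$

Also $\operatorname{tr}P>0$, because $P$ is a product of two positive definite matrices.

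The second pair is the mirror image of the first. Let $S$ be the orthogonal reflection fixing $w$, and set $G_3=SG_1S$, $G_4=SG_2S$ and $H_i=G_i^{-1}$. In an orthonormal basis starting with $w/|w|$, we have $P+SPS=2\operatorname{diag}(P_{11},P_{22})$ with $P_{11}<0<P_{22}$. Therefore

$$\det(P+SPS)<0.\tag{7}$$

Now set $\delta=0$, and write $A=K+\frac\alpha4QQ^T$ with $K=D_\beta LH$ and $Q=\mathbf 1\otimes I_2$. The matrix $K$ is similar to the positive semidefinite matrix $(HD_\beta)^{1/2}L(HD_\beta)^{1/2}$. Thus $\det(sI+K)>0$ for $s>0$. As $s\downarrow0$, the matrix $s(sI+K)^{-1}$ tends to the projection $\Pi$ onto the kernel of $K$ along its range.

On the first pair, the kernel consists of the vectors $(G_1v,G_2v)$. The range consists of the vectors with $x_1+x_2/B=0$. So $\Pi$ maps $(z,z)$ to $(G_1v,G_2v)$ with

$$v=(1+1/B)(G_1+G_2/B)^{-1}z.$$

Adding the contributions of both pairs gives $Q^T\Pi Q=(1+1/B)(P+SPS)$. By (7),

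$$\det(sI+A)=\frac{\det(sI+K)}{s^2}\det\Big(sI_2+\frac\alpha4Q^Ts(sI+K)^{-1}Q\Big)<0$$

for some small $s>0$. At this $s$, the inequality persists for all small $\delta>0$. Since $\det(sI+A)\to+\infty$ as $s\to\infty$, it has a positive root. Lemma 2 completes the proof. ∎

**Corollary 1.** For $u\ge2$ and $\kappa\ge25$,

$$\Big(1+\frac4{\sqrt\kappa-1}\Big)^2\le B_u(\kappa)\le B_u^{\rm q}(\kappa)\le\Big(1+\frac4{\sqrt\kappa-3}\Big)^2.$$

In particular, both tolerances equal $1+8/\sqrt\kappa+O(1/\kappa)$.

*Proof.* The lower bound is Theorem 1. For the upper bound, put $r=\sqrt\kappa-1\ge4$ and $\sqrt B=(r+2)/(r-2)$. The right side of (5) equals $r^2+8r^2/(r^2-4)$, which is at most $r^2+32/3$. The left side exceeds $(r+1)^2+2\ge r^2+11$. ∎

*Remark 3.* Unequal link weights are not essential. Replace each agent by $m$ copies. Join groups 1, 2 and groups 3, 4 by complete bipartite graphs, and join groups 2, 3 by a perfect matching. Give every link weight $1/m$. On vectors that are constant within groups, $A$ acts as above with $\delta=1/m$.

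*Remark 4.* For a fixed quadratic instance, reducing the $\alpha_i$ alone restores stability. Replace $\alpha_i$ by $\mu\alpha_i$. The matrix $D_\beta LH$ has $u$ semisimple zero eigenvalues, and its other eigenvalues are positive. To first order in $\mu$, the zero eigenvalues move to the eigenvalues of

$$\frac\mu n\Big(\sum_i\frac{\alpha_i}{\beta_i}\Big)\Big(\sum_i\frac{H_i^{-1}}{\beta_i}\Big)^{-1}\sum_iH_i^{-1},$$

which are positive. The required reduction depends on the network, since Theorem 2 holds for every $\alpha>0$.

## VI. Tolerance with One Resource

In this section $u=1$ and the costs are quadratic, with second derivatives $h_j$. This is the economic dispatch model simulated in [1].

### A. Characteristic equation

Moving a scalar factor from $D_\beta$ to $L$ leaves $A$ unchanged. We may therefore write

$$\beta_j=1+\varepsilon\psi_j,\qquad\psi\in[-1,1]^n,\qquad0\le\varepsilon<1.$$

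A given instance has such a representation with $\varepsilon=(B-1)/(B+1)$.

Let $m_j=1/(\beta_jh_j)$ and $M=\operatorname{diag}(m_j)$. The eigenvalues of $M^{-1}L$ are nonnegative. So for $\operatorname{Re}s\ge0$ and $s\ne0$, there is a unique $z\in\mathbb C^n$ with

$$Lz=sM(\psi-z).\tag{8}$$

We have $sI+D_\beta LH=D_\beta(sM+L)H$. Also $H^{-1}\mathbf 1=M(\mathbf 1+\varepsilon\psi)$, so $s(sM+L)^{-1}H^{-1}\mathbf 1=\mathbf 1+\varepsilon z$. By the matrix determinant lemma and the symmetry of $sM+L$, the number $-s$ is an eigenvalue of $A$ if and only if

$$ns+\sum_j\frac{\alpha_j}{\beta_j}(1+\varepsilon z_j)=0.\tag{9}$$

The next two lemmas give matching bounds on the size of $z$.

**Lemma 3.** For every $a\in(0,\pi^2/2)$, there is a constant $C_a$, depending only on $a$, with the following property. For every symmetric weighted Laplacian, all positive $m_j$, all $\psi\in[-1,1]^n$ and every purely imaginary $s\ne0$, the solution of (8) satisfies

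$$\sum_jm_je^{a|z_j|^2}\le C_a\sum_jm_j .$$

**Lemma 4.** For each large integer $\Theta$, let $N=\Theta^3$. There are a weighted path on $0,\dots,N$ and positive numbers $m_j$ such that, as $\Theta\to\infty$:

(i) $\exp(-(\tfrac12+o(1))\Theta^2)\le m_j\le m_0=1$ for all $j$, and $m_N\to0$;

(ii) at $s=\mathrm i$, the set $\{z_N:\psi\in[-1,1]^{N+1}\}$ contains the disc of radius $(1-o(1))\Theta/\pi$ centered at zero.

The proofs are in Appendices C and D. Lemma 3 is proved by testing (8) against a nonlinear function of $z$. This idea comes from $L^p$ sector estimates for symmetric Markov generators [11], [12]. Our test function includes an angular correction, which yields the constant $\pi^2/2$.

### B. Convergence below the threshold

**Theorem 3.** Suppose Assumptions 1 and 2 hold, $u=1$ and the costs are quadratic. The instance is stable if, for some $a\in(0,\pi^2/2)$,

$$\Big(\frac{B-1}{B+1}\Big)^2\ln(C_aR)<a.$$

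*Proof.* We use a continuation argument, as in [7, Theorem 2.7(vi)]. Take $\varepsilon=(B-1)/(B+1)$, and let $A_\mu=\mu D_\alpha J+D_\beta LH$.

First we exclude nonzero imaginary eigenvalues for $\mu>0$. Let $w$ be the probability vector proportional to $\alpha_j/\beta_j=\alpha_jh_jm_j$. Then $w_j\le Rm_j/\sum_lm_l$. For imaginary $s\neq0$, Jensen's inequality and Lemma 3 give

$$\exp\Big(a\Big|\sum_jw_jz_j\Big|^2\Big)\le\sum_jw_je^{a|z_j|^2}\le C_aR.$$

Thus $\varepsilon|\sum_jw_jz_j|<1$. The left side of (9), with $\mu\alpha_j$ in place of $\alpha_j$, has positive real part and cannot vanish.

Next suppose $A_\mu x=0$ with $\mu>0$. Multiplying by $\mathbf 1^TD_\beta^{-1}$ gives $\mathbf 1^Tx=0$. Then $LHx=0$, so $x$ is a multiple of the positive vector $H^{-1}\mathbf 1$. Hence $x=0$.

Finally, $A_0$ has a simple zero eigenvalue, and its other eigenvalues are positive. Its left and right null vectors are $\ell=D_\beta^{-1}\mathbf 1$ and $v=H^{-1}\mathbf 1$. The zero eigenvalue has derivative $\ell^TD_\alpha Jv/\ell^Tv>0$ at $\mu=0$. All eigenvalues therefore have positive real part for small $\mu>0$. None can cross the imaginary axis, so the same holds at $\mu=1$. Apply Lemma 2. ∎

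### C. Divergence above the threshold

**Theorem 4.** Fix $b>\pi$. For every sufficiently large $\kappa$, there is an unstable instance with one resource, quadratic costs, equal $\alpha_j$, condition number at most $\kappa$ and

$$B\le1+b\sqrt{2/\ln\kappa}.$$

Its graph is a weighted tree with $O((\ln\kappa)^2)$ vertices.

*Proof.* Choose $\gamma\in(0,1)$ with $\pi(1+\gamma)/(1-\gamma)<b$. Set

$$\Theta=\big\lfloor(1-\gamma)\sqrt{2\ln\kappa}\big\rfloor,\qquad\varepsilon=(1+\gamma)\pi/\Theta,$$

and take the path of Lemma 4.

First we fix the unstable eigenvalue. At $s=\mathrm i$, Lemma 3 with $a=1$ and Lemma 4(i) give $|z_j|^2\le(\frac12+o(1))\Theta^2$ for all $j$ and $\psi$. The set in Lemma 4(ii) is compact and convex. Its support function varies continuously with $s$, uniformly over unit directions. For large $\Theta$, we can therefore fix $s$ near $\mathrm i$, with $\operatorname{Re}s>0$ and $|s|\le2$, such that:

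- $|z_j|\le\Theta$ for all $j$ and all $\psi\in[-1,1]^{N+1}$;
- the values of $\varepsilon z_N$ cover the closed disc of radius $r=1+\gamma/2$.

Choose $\psi'$ and $\psi''$ in the cube that give $\varepsilon z_N=r$ and $\varepsilon z_N=\mathrm ir$, respectively. For complex $\xi$ with $|\xi|\le\gamma/4$, let

$$\psi(\xi)=\frac{(\operatorname{Re}\xi-1)\psi'+(\operatorname{Im}\xi)\psi''}{r}.$$

This vector lies in the cube, and by linearity it gives $1+\varepsilon z_N=\xi$.

Next, split vertex $N$ into $n_0=\Theta^4$ leaves attached to vertex $N-1$. Each leaf receives the value $\psi_N$ and a fraction $1/n_0$ of both $m_N$ and the link weight. The solution of (8) is unchanged on vertices $0,\dots,N-1$ and equals $z_N$ at every leaf. The tree has $n=N+n_0$ vertices.

On this tree, set $\alpha_j=\Theta$, $\beta_j=1+\varepsilon\psi_j(\xi)$ and $h_j=1/(\beta_jm_j)$. Equation (9) becomes

$$\xi=-\frac{\beta_N}{n_0}\Big(\frac{ns}\Theta+\sum_{j<N}\frac{1+\varepsilon z_j}{\beta_j}\Big).\tag{10}$$

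The right side is continuous in $\xi$. It is $O(1/\Theta)$ uniformly, since $\varepsilon|z_j|\le2\pi$ and $N/n_0=1/\Theta$. For large $\Theta$, it maps the disc $|\xi|\le\gamma/4$ into itself. Brouwer's theorem gives a solution of (10). For this solution, $-s$ is an eigenvalue of $A$, and Lemma 2 with Remark 1 gives instability.

Finally, the condition number is at most $\exp((\frac12+o(1))\Theta^2)\le\kappa$. Also $B\le(1+\varepsilon)/(1-\varepsilon)\le1+b\sqrt{2/\ln\kappa}$ for large $\kappa$. ∎

**Corollary 2.** As $\kappa\to\infty$,

$$B_1^{\rm q}(\kappa)=1+(\pi+o(1))\sqrt{2/\ln\kappa}.$$

*Proof.* For each fixed $a<\pi^2/2$ and large $\kappa$, Theorem 3 gives $B_1^{\rm q}(\kappa)\ge1+2\sqrt{a/\ln(C_a\kappa)}$. Theorem 4 gives the upper bound for each fixed $b>\pi$. Let $a\uparrow\pi^2/2$ and $b\downarrow\pi$. ∎

*Remark 5.* These trees contradict Theorem 5 of the arXiv version of [1]. We use its notation, in which the stepsizes include the factor $t$. Its first three stepsize conditions hold for all small $t$. The remaining condition is

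$$\begin{aligned}&(1-s_4)(1-s_5)(1-s_6)-\overline\beta(1-\underline\lambda_n)\overline\varphi\,\overline\alpha(2-s_4-s_5)\\&\qquad<\overline\alpha^2(1-s_6)+2\overline\alpha^2\overline\beta(1-\underline\lambda_n)\overline\varphi .\end{aligned}$$

For small $t$, the definitions there give

$$0<1-s_4\le n\overline\alpha,\qquad 1-s_5>0,\qquad0<1-s_6\le2K_1''\le2\overline\beta\,\underline\eta(1-\underline\lambda_n).$$

Hence the left side is nonpositive, and the condition holds, whenever $\overline\varphi/\underline\eta\ge2n$. Our trees satisfy this for large $\Theta$, because $m_N\to0$ and $n\le2n_0$. The induction in [1] appears to need the reverse inequality. By the same calculation, that version can hold for small $t$ only if $\overline\varphi/\underline\eta<2n$.

*Remark 6.* For $u=1$, the matrix $A$ is similar to $HD_\beta(L+vw^T)$, where $v=D_\beta^{-1}D_\alpha\mathbf 1/n$ and $w=H^{-1}\mathbf 1$ are positive. The trees are therefore also counterexamples to the D-stability statement in [7, Conjecture 2.16].

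## VII. Numerical Values

The table evaluates Corollary 1, with the bounds rounded outward. No simulation is involved.

| $\kappa$ | $25$ | $10^2$ | $10^4$ | $10^6$ |
|---|---|---|---|---|
| Lower bound on $B_u(\kappa)$ | 4 | 2.08 | 1.0824 | 1.00802 |
| Upper bound on $B_u(\kappa)$, $u\ge2$ | 9 | 2.47 | 1.0842 | 1.00805 |

At $\kappa=10^4$, for example, a mismatch of 8.2% is always tolerated, while 8.5% can cause divergence with two resources.

The costs simulated in [1] have $\kappa=0.0396/0.0304\approx1.30$. With equal $\alpha_i$ and small $t$, Theorem 1 covers every $B\le850$ for those costs. This is consistent with the convergence observed there.

## VIII. Conclusion

Deviation tracking needs some coordination of its gradient stepsizes, and scaling all stepsizes down does not remove this need. With a common deviation stepsize, the worst-case tolerance is $1+8/\sqrt\kappa+O(1/\kappa)$ for two or more resources. It is $1+(\pi+o(1))\sqrt{2/\ln\kappa}$ for one resource with quadratic costs. For one resource with nonquadratic costs, Theorems 1 and 4 place the tolerance between these two values, and we have not determined its order.

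## Appendix A: Proof of Lemma 1

Since $JW(k)=J$ and $Jx^*=Jd$, recursion (1) preserves $Jy(k)=Je(k)$. Put $\check y=(I-J)y$, and let $F^k$ be $F$ with $I-W(k)$ in place of $L$. Then

$$\begin{aligned}
e(k+1)-e(k)&=tF^k(e(k))-tD_\alpha\check y(k)+\zeta(k),\\
\check y(k+1)&=W(k)\check y(k)+(I-J)(e(k+1)-e(k)).
\end{aligned}\tag{11}$$

The maps $F^k$ are uniformly Lipschitz, vanish at zero and have mean $F$.

By Gershgorin's theorem, the eigenvalues of $W(k)$ lie in $(-1,1]$. If $\mathbb E|W(k)v|^2=|v|^2$, then $W(k)v=v$ almost surely, so $Lv=0$. By compactness, there is $\varrho<1$ with $\mathbb E|W(k)v|^2\le\varrho^2|v|^2$ for all $v\in\ker J$.

Take an integer $T\ge1$ with $\tau=tT\le\min\{1,\tau_0\}$. The constants below do not depend on $t$, $T$ or $k$. Write

$$X_j=\|e(j)\|_E,\quad Y_j=\|\check y(j)\|_E,\quad D_j=\|e(j+1)-e(j)\|_E,$$

and let $S=X_k+Y_k$ and $Z=\sum_{j=k}^{k+T-1}\|\zeta(j)\|_E$. By (11) and independence,

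$$D_j\le Ct(X_j+Y_j)+\|\zeta(j)\|_E,\quad X_{j+1}\le X_j+D_j,\quad Y_{j+1}\le\varrho Y_j+D_j.$$

Iterating these inequalities gives, for $k\le j\le k+T$,

$$\begin{gathered}X_j+Y_j\le C(S+Z),\qquad\|e(j)-e(k)\|_E\le C(\tau S+Z),\\ Y_j\le\varrho^{j-k}Y_k+C(tS+Z).\end{gathered}\tag{12}$$

Now $e(k+T)=e(k)+\tau F(e(k))+r$, where

$$r=\sum_{j=k}^{k+T-1}\Big[t(F^j-F)(e(k))+t\big(F^j(e(j))-F^j(e(k))\big)-tD_\alpha\check y(j)+\zeta(j)\Big].$$

Given $e(k)$, the terms $t(F^j-F)(e(k))$ are independent and have mean zero. Their sum has norm at most $Ct\sqrt TX_k$. Bound the other terms by (12), and put $\omega=T^{-1/2}+\tau$. This gives

$$\|r\|_E\le C(\tau\omega X_k+\tau Y_k+Z).$$

Let $\Lambda_k=\|\Lambda(e(k))\|_E\ge cX_k$. The hypotheses on $\Lambda$, together with (12) and $t\le\tau\omega$, yield

$$\Lambda_{k+T}+Y_{k+T}\le(1-c\tau+C\tau\omega)\Lambda_k+(\varrho+C\tau)Y_k+CZ.$$

Fix $T$ large. For all sufficiently small $t$, the coefficients of $\Lambda_k$ and $Y_k$ are then at most $1-c\tau/2$. Since $Z\le m_\zeta q_\zeta^k/(1-q_\zeta)$, the sum $\Lambda_k+Y_k$ decays linearly along multiples of $T$. The first bound in (12) covers the intermediate times, and $y=Je+\check y$. ∎

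## Appendix B: Proof of Lemma 2

If every eigenvalue of $A$ has positive real part, there is $P\succ0$ with $A^TP+PA=I$. The function $\Lambda(e)=(e^TPe)^{1/2}$ satisfies Lemma 1.

Now suppose that $-s_0$ is an eigenvalue of $A$ with $\operatorname{Re}s_0>0$, and let $\zeta=0$. By (11), the means $a=\mathbb Ee$ and $b=\mathbb E\check y\in\ker J$ follow the linear recursion

$$a^+=a-t(Aa+D_\alpha b),\qquad b^+=(I-L)b+(I-J)(a^+-a).\tag{13}$$

The number $1+ts$ is an eigenvalue of this recursion exactly when

$$\det\begin{pmatrix}sI+A&D_\alpha\\ t(I-J)A&L+tsI+t(I-J)D_\alpha\end{pmatrix}=0,$$

where the second block acts on $\ker J$. As $t\to0$, this determinant tends locally uniformly to $\det(sI+A)\det(L|_{\ker J})$. By Hurwitz's theorem, it has a root $s_t\to s_0$. For small $t$, the eigenvalue $\lambda_t=1+ts_t$ has modulus greater than one.

Let $(\ell_1,\ell_2)$ be a corresponding left eigenvector of (13). On $\ker J$ it satisfies $t\ell_1D_\alpha+\ell_2(L+O(t))=0$, so $|\ell_2|\le Ct|\ell_1|$.

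The initial means are $a(0)=x(0)-x^*$ and $b(0)=(I-J)(x(0)-d)$. Thus $\ell_1a(0)+\ell_2b(0)$ is an affine function of $x(0)$. Its linear part $\ell_1+\ell_2(I-J)$ is nonzero for small $t$. Outside its zero set, $|a(k)|+|b(k)|\ge c|\lambda_t|^k$.

Since $I-L$ has norm at most one, (13) gives $|b(k)|\le|b(0)|+2\sum_{j\le k}|a(j)|$. Therefore $\limsup_k|a(k)|^{1/k}\ge|\lambda_t|>1$. ∎

## Appendix C: Proof of Lemma 3

By conjugation, we may assume $s=\mathrm i\omega$ with $\omega>0$. Identify $\mathbb C$ with $\mathbb R^2$, with inner product $\langle z,w\rangle=\operatorname{Re}(z\bar w)$. We construct a map $U:\mathbb C\to\mathbb C$ that is monotone, meaning $\langle z-w,U(z)-U(w)\rangle\ge0$, and satisfies

$$\langle\mathrm i(\psi-z),U(z)\rangle\le C_a-e^{a|z|^2}\qquad(z\in\mathbb C,\ -1\le\psi\le1).\tag{14}$$

This proves the lemma, because (8) gives

$$0\le\sum_{j<l}(-L_{jl})\langle z_j-z_l,U(z_j)-U(z_l)\rangle=\omega\sum_jm_j\langle\mathrm i(\psi_j-z_j),U(z_j)\rangle.$$

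*Construction.* Choose $\lambda\in(0,\pi/2)$ and $a_1$ with $a<a_1<2\lambda^2$. The mean of $|\sin\theta|$ is $2/\pi$. Hence there is a smooth $2\pi$-periodic function $p(\theta)\ge|\sin\theta|$ whose mean $\bar p$ satisfies $\lambda\bar p<1$. Let $\chi$ be periodic with $\chi'=\bar p-p$. For $z=re^{\mathrm i\theta}\ne0$, define

$$\rho=r-\chi(\theta),\qquad\Gamma=e^{a_1\rho^2},\qquad U_0=(\lambda\rho+\mathrm i)\,\Gamma\,\nabla\rho,$$

where $\nabla\rho=e^{\mathrm i\theta}(1-\mathrm i\chi'/r)$. All estimates below hold as $r\to\infty$, uniformly in $\theta$ and $\psi$.

*Monotonicity.* The derivative of $U_0$ in direction $w$ is

$$DU_0\,w=\Gamma\Big[\big(\lambda+2a_1\rho(\lambda\rho+\mathrm i)\big)\langle\nabla\rho,w\rangle\nabla\rho+(\lambda\rho+\mathrm i)\,\nabla^2\rho\,w\Big].$$

Write $w=(X+\mathrm iY)\nabla\rho/|\nabla\rho|$ with $X,Y$ real. The Hessian of $r$ is $1/r$ times the projection onto $\mathrm ie^{\mathrm i\theta}$, and the Hessian of $\chi(\theta)$ is $O(r^{-2})$. Also $\nabla\rho=e^{\mathrm i\theta}+O(1/r)$. Therefore

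$$\langle\nabla^2\rho\,w,w\rangle=Y^2/r+O(|w|^2/r^2),\qquad\langle\mathrm i\nabla^2\rho\,w,w\rangle=O(|w|^2/r).$$

Using $\rho=r+O(1)$, we obtain

$$\frac{\langle DU_0\,w,w\rangle}\Gamma=2a_1\lambda(rX)^2+2a_1(rX)Y+\lambda Y^2+O\Big(\frac{(rX)^2+Y^2}r\Big).$$

The leading form in $(rX,Y)$ is positive definite because $a_1<2\lambda^2$. So $\langle DU_0\,w,w\rangle\ge0$ outside some disc.

Multiply $U_0$ by a smooth cutoff that vanishes near the origin and equals one outside that disc. Then add $Kz$, and call the result $U$. For a large constant $K$, the symmetric part of $DU$ is positive semidefinite everywhere. Hence $U$ is monotone.

*Proof of (14).* Direct multiplication gives

$$\mathrm i(\psi-z)\overline{\nabla\rho}=\big(\psi\sin\theta+\chi'+O(1/r)\big)+\mathrm i\big(-r+O(1)\big).$$

Since $\psi\sin\theta+\chi'\le\bar p$, for large $r$ we have

$$\langle\mathrm i(\psi-z),U_0\rangle=\Gamma\big[\lambda\rho(\psi\sin\theta+\chi')-r+O(1)\big]\le-\Gamma\big[(1-\lambda\bar p)r-O(1)\big].$$

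The added term contributes $\langle\mathrm i(\psi-z),Kz\rangle=K\psi\langle\mathrm i,z\rangle=O(r)$. Since $\Gamma=\exp(a_1r^2+O(r))$ and $a_1>a$, the left side of (14) is at most $-e^{ar^2}$ for large $r$. Compactness gives (14) on the remaining disc. ∎

## Appendix D: Proof of Lemma 4

Put $\delta=\Theta^{-2}$ and $\nu=1-\cos\delta$. Then $N\delta=\Theta$, $2\nu\sim\delta^2$ and $N\nu\to0$. Let $r_0=1$, and for $0\le j<N$ define

$$r_{j+1}=r_j\frac{1+j\nu}{1-(j+1)\nu},\qquad c_j=\frac{1+j\nu}{r_{j+1}\sin\delta}.$$

Give link $(j,j+1)$ the weight $c_j$. Set $m_j=\mu_j/r_j$, where $\mu_0=1$ and $\mu_j=2j\nu$ for $1\le j\le N$.

*Part (i).* The $r_j$ increase, and

$$\ln r_N=(1+O(N\nu))\sum_{j<N}(2j+1)\nu=(\tfrac12+o(1))\Theta^2.$$

For $j\ge1$ we have $2\nu/r_N\le m_j\le2N\nu$. This proves (i).

*Part (ii).* For $0\le j\le N$, define

$$v_j=r_je^{\mathrm ij\delta},\qquad\Phi_j=\mathrm ie^{\mathrm ij\delta}\big(j+1-je^{\mathrm i\delta}\big)=e^{\mathrm ij\delta}\big(j\sin\delta+\mathrm i(1+j\nu)\big).$$

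The identity $(1+j\nu)\cos\delta-1+(j+1)\nu=j\sin^2\delta$ gives

$$c_j(v_{j+1}-v_j)=\Phi_j\qquad(0\le j<N).$$

Also $\Phi_0=\mathrm im_0v_0$, and for $j\ge1$,

$$\Phi_j-\Phi_{j-1}=2\mathrm ij\nu e^{\mathrm ij\delta}=\mathrm im_jv_j.$$

Thus $(\mathrm iM+L)v$ vanishes except in coordinate $N$, where it equals $\Phi_N$. Since $\mathrm iM+L$ is symmetric, multiplying $(\mathrm iM+L)z=\mathrm iM\psi$ by $v^T$ yields

$$z_N=\frac{\mathrm i}{\Phi_N}\sum_{j=0}^N\mu_je^{\mathrm ij\delta}\psi_j,\qquad|\Phi_N|^2=1+2N(N+1)\nu\sim\Theta^2.$$

The set of values of $z_N$ is compact and convex. In any unit direction, its support function equals $|\Phi_N|^{-1}\sum_j\mu_j|\cos(j\delta+\phi)|$ for some $\phi$.

The function $x\mapsto x|\cos(x+\phi)|$ is $(\Theta+1)$-Lipschitz on $[0,\Theta]$. Its Riemann sum with mesh $\delta$ therefore has error $O(1)$. Uniformly in $\phi$,

$$\sum_j\mu_j|\cos(j\delta+\phi)|=(1+o(1))\int_0^\Theta x|\cos(x+\phi)|\,dx+O(1)=(1+o(1))\frac{\Theta^2}\pi,$$

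because $|\cos|$ has mean $2/\pi$. The support function is thus at least $(1-o(1))\Theta/\pi$ in every unit direction, which proves (ii). ∎
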